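# Know When to Stop: Pure vs Approximate Privacy under Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms that answer over many rounds usually satisfy only approximate differential privacy, because they rely on Gaussian noise or advanced composition. Andersson, Pagh, Steiner and Torkamani observed that for counting over $T$ time steps, pure differential privacy is already competitive when $\delta$ is about $1/T$. We show that on random inputs, and up to a polylogarithmic factor in the amount of data, this holds for *every* problem.

First, any continual-release or interactive $(1,\delta)$-differentially private mechanism on $n$ records, with $\delta=o(1/n)$, can be simulated by a pure $\varepsilon$-differentially private one. The simulation uses more samples by a factor $\varepsilon^{-1}\operatorname{polylog}(n,T,|\mathcal X|)$, where $T$ is the number of rounds and $\mathcal X$ is the data universe. A factor $\Omega(\varepsilon^{-1}\log|\mathcal X|)$ is necessary.

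Second, we extend interactive mechanisms that are private on an arbitrary subset of the inputs to all inputs, with a loss polylogarithmic in $T$. Both results come from a new rule for hiding the time at which a mechanism halts.

Finally, a short reduction shows that continual counting is as hard on uniformly random streams as on worst-case streams, which answers a question of Andersson et al.

## 1 Introduction

Differential privacy (DP) comes in a pure form, $\varepsilon$-DP, and an approximate form, $(\varepsilon,\delta)$-DP. The approximate form is especially attractive when a mechanism must answer many times, either to an adaptive analyst or under continual observation of a stream [8, 11]. Over $T$ rounds its privacy loss grows like $\sqrt T$, whereas the pure loss grows like $T$ [13].

For counting, this advantage disappears at the usual values of $\delta$. Andersson, Pagh, Steiner and Torkamani [1] gave a tree mechanism with Laplace noise whose error is below the Gaussian bound of [18] once $\delta=O(T^{-0.92})$. Harrison and Leeman [17] later proved that Laplace noise is optimal up to a constant factor whenever $\delta\le 1/T$. Both arguments are specific to prefix sums. We ask whether an *arbitrary* many-round mechanism can be made pure without paying polynomially in the number of rounds.

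### 1.1 Our contributions

Our model, defined in Section 2, allows records to arrive over time and queries to be chosen adaptively. Neighboring inputs differ in one record.

**Theorem 1.** *Let $\mathcal M$ be a $T$-round $(1,\delta)$-DP mechanism on $\mathcal X^n$, and let $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$. There are an integer*
$$L=O\!\left(\frac1\varepsilon\,\log^3\frac T\beta\,\log^2\frac{nT|\mathcal X|}{\beta}\right)$$
*and a $T$-round $\varepsilon$-DP mechanism $\mathcal M'$, which receives a batch of $L$ records whenever $\mathcal M$ receives one, with the following property. For every input and every analyst, the transcript of $\mathcal M'$ is within total variation distance $4n\delta+\beta$ of the transcript of $\mathcal M$ run on one uniformly random record from each batch.*

If the records are drawn independently from an unknown distribution, the selected records are again independent draws from it. The distribution may even change from batch to batch. Every statistical guarantee of $\mathcal M$ therefore passes to $\mathcal M'$, with failure probability increased by at most $4n\delta+\beta$. The size of the output space plays no role. For a stream of length $T$ over a universe of polynomial size, $L=O(\varepsilon^{-1}\log^5T)$ suffices with $\beta=1/\operatorname{poly}(T)$.

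Our second contribution is an interactive counterpart of the extension theorem of Borgs, Chayes, Smith and Zadik [5].

**Theorem 2.** *There is a constant $c>0$ such that the following holds for $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$ and*
$$\alpha\le \frac{c\,\varepsilon^3}{\log^3(T/(\beta\varepsilon))\,\log(n|\mathcal X|)} .$$
*Let $\mathcal M$ be a $T$-round mechanism that has all its records from the start and is defined only on a nonempty set $G\subseteq\mathcal X^n$. Suppose its transcript probabilities on any $\mathbf x,\mathbf z\in G$ are within a factor $e^{\alpha d(\mathbf x,\mathbf z)}$, where $d$ is Hamming distance. Then some $\varepsilon$-DP mechanism on all of $\mathcal X^n$ is within total variation distance $\beta$ of $\mathcal M$, for every input in $G$ and every analyst.*

Finally, we prove two lower bounds. The first shows that $L$ must depend on the universe, even when $\delta$ is exponentially small.

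**Theorem 3.** *For every $\mathcal X$ and every $n$ divisible by $16$, there is a $(1,e^{1-n/16})$-DP mechanism on $\mathcal X^n$ such that any simulation as in Theorem 1, with total variation distance at most $1/4$, needs $L\ge\ln|\mathcal X|/(12\varepsilon)$.*

The second concerns counting, where [1] proved a bound of $\Omega(\varepsilon^{-1}\log T)$ for random streams and asked whether such streams are easier than worst-case ones.

**Theorem 4.** *Let $T$ be sufficiently large, $T^{-1/4}\le\varepsilon\le1/2$ and $0\le\delta\le\varepsilon/2$. On a uniformly random string in $\{0,1\}^T$, every $(\varepsilon,\delta)$-DP mechanism for prefix sums has expected maximum error*
$$\Omega\Big(\varepsilon^{-1}\log^{3/2}T\,\sqrt{\min\{\log T,\log(\varepsilon/\delta)\}}\Big).$$

This is $\Omega(\varepsilon^{-1}\log^2T)$ for pure DP, and it matches the worst-case error of the binary tree mechanism.

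### 1.2 Overview of technical ideas

**Capped subsampling.** We run $\mathcal M$ on one random record per batch and write the probability of a transcript as a maximum over distributions of the selected records. We then restrict the maximum to distributions in which each record is selected with probability $O(1/L)$. The resulting weights satisfy the inequality of pure DP. However, they may sum to less than one in each round. We call such an object a *partial mechanism*.

With one round we could divide by the total weight, as in [5, 15]. With many rounds, each division costs privacy again. We cannot divide just once either, since future queries and records are unknown. The remaining option is to halt with the missing probability, but the halting time may then reveal a record.

**Halting privately.** Call the weight missing in a round, on a logarithmic scale, its *hazard*. We halt according to a soft maximum over time of the accumulated hazard. This rule is private provided that neighboring inputs accumulate nearly the same hazard on every interval where one of them accumulates little. An interval where this fails is a *spike*.

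Pure DP does not allow us to ignore spikes. We therefore add an artificial hazard, the *clock*, which advances at every spike and is Lipschitz in the input by construction. The clock must also react to spikes at other inputs, of which there are exponentially many. A martingale argument shows that spikes are rare enough for the clock to stay at zero on almost all of the weight.

### 1.3 Related work

For continual counting, the constant of [1] was improved in [2], and tight worst-case lower bounds appear in [3, 17]. The hard distribution of [17] repeats each random bit many times. Theorem 4 transfers their bound to uniform inputs.

The general conversions we know of in the central model concern a single release. Lin, Wang, Ma and Wang [21] obtain pure DP by post-processing, when $\log(1/\delta)$ is at least about the dimension or bit length of the output. For a transcript, this quantity grows linearly with $T$. Bun et al. [6] reduce $\delta$ for statistical tasks with a polynomial increase in the sample size. Approximate DP can also be removed in the local model [7]. For a fixed workload of statistical queries, Fitzsimons [15] reached the square-root rate under pure DP by normalizing an envelope of likelihoods; see also Zou [22]. We know of no earlier general conversion for interactive or continual-release mechanisms in the central model with polylogarithmic overhead.

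We use several familiar ideas. Amplification by subsampling is from [20], and capping the influence of each record is similar in spirit to individual privacy filters [14]. A soft maximum over time is a relative of the sparse vector technique [12]. Halting when the input looks unsafe is the idea of propose-test-release [10], which Jain, Smith and Wagaman [19] used under continual observation. That approach gives $\delta>0$. Theorem 3 is a standard coding argument in the style of De [9].

## 2 Preliminaries

All alphabets are finite, and $|\mathcal X|\ge2$. The sizes of the query and answer alphabets never enter our bounds. We write $\mathbf x\sim\mathbf z$ if $d(\mathbf x,\mathbf z)=1$. A function is *$c$-Lipschitz* if it changes by at most $c$ between neighbors. A nonnegative function $f$ is *$c$-smooth* if $f(\mathbf x)\le e^cf(\mathbf z)$ whenever $\mathbf x\sim\mathbf z$. Sums of $c$-smooth functions are $c$-smooth.

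A $T$-round mechanism on $\mathcal X^n$ has a public schedule $n_1\le\dots\le n_T=n$. In round $t$ it has access to the first $n_t$ records, receives a query $u_t$ and returns an answer $y_t$. Continual observation is the case $n_t=t$, and interaction with a fixed dataset is the case $n_t=n$.

Let $\tau_t=(u_1,y_1,\dots,u_t,y_t)$. The *likelihood* $p_t(\mathbf x;\tau_t)$ is the probability of these answers given these queries. Likelihoods have three properties:

1. $p_0=1$.
2. $p_t$ depends on $\mathbf x$ only through its first $n_t$ records.
3. $\sum_y p_t(\mathbf x;\tau_{t-1},u,y)=p_{t-1}(\mathbf x;\tau_{t-1})$ for every $u$.

Conversely, nonnegative functions with these properties define a mechanism. We often omit the transcript from the notation.

An *analyst* chooses $u_t$ as a function of $\tau_{t-1}$. Randomized analysts are mixtures of these and need no separate treatment. Once an analyst is fixed, $\sum_\tau$ ranges over the complete transcripts consistent with it, and $p_T(\mathbf x;\cdot)$ is their distribution.

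A mechanism is $(\varepsilon,\delta)$-DP if $\Pr_{\mathbf x}[\tau\in E]\le e^\varepsilon\Pr_{\mathbf z}[\tau\in E]+\delta$ for all analysts, events $E$ and neighbors $\mathbf x\sim\mathbf z$. It is $\varepsilon$-DP exactly when $p_T(\cdot\,;\tau)$ is $\varepsilon$-smooth for every $\tau$. In that case every $p_t$ is $\varepsilon$-smooth, by property 3.

**Definition 5.** A *partial mechanism* is a family of nonnegative functions $g_t$ with properties 1 and 2 such that, for every query $u_t$,
$$Z_t(\mathbf x):=\sum_y g_t(\mathbf x;\tau_{t-1},u_t,y)\le g_{t-1}(\mathbf x;\tau_{t-1}),$$
and $Z_t(\mathbf x)>0$ whenever the right side is positive. It is *$\alpha$-smooth* if every $g_t(\cdot\,;\tau_t)$ is.

A smooth function vanishes either everywhere or nowhere. We discard the transcripts on which it vanishes, since our mechanisms never produce them.

## 3 Mechanisms

We first turn an approximately private mechanism into a smooth partial mechanism. We then describe how to complete any sufficiently smooth partial mechanism.

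### 3.1 Capped subsampling

Let $p_t$ be the likelihoods of a mechanism on $\mathcal X^n$. For an input $\mathbf x\in\mathcal X^{n\times L}$ of $n$ batches and for $J\in[L]^n$, put $\mathbf x_J=(x_{1,J_1},\dots,x_{n,J_n})$. The subsampled mechanism has likelihoods
$$F_t(\mathbf x)=L^{-n}\sum_J p_t(\mathbf x_J).$$
Let $\Pi$ be the set of distributions $\pi$ on $[L]^n$ with $\pi(J_i=j)\le11/L$ for all $i,j$. This set is compact and convex, and it contains the uniform distribution. Define
$$\ln g_t(\mathbf x)=\max_{\pi\in\Pi}\ \sum_J\pi(J)\ln\frac{L^{-n}p_t(\mathbf x_J)}{\pi(J)} .\tag{1}$$

**Lemma 6.** *Suppose the mechanism is both $(1,\delta)$-DP and $\Lambda$-DP. Then $g$ is an $(11\Lambda/L)$-smooth partial mechanism with $g_t\le F_t$. For every input and analyst, $\sum_\tau(F_T-g_T)\le4n\delta$.*

*Proof.* Jensen's inequality gives $g_t\le F_t$. The uniform $\pi$ shows that $g_0=1$ and that $g_t>0$ on every possible transcript. Property 2 is inherited from $p_t$.

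Changing the record $x_{i,j}$ affects $\ln p_t(\mathbf x_J)$ only when $J_i=j$, and then by at most $\Lambda$. For each $\pi\in\Pi$, the objective in (1) thus changes by at most $11\Lambda/L$. This proves smoothness.

To bound $Z_t$, let $\pi_y$ attain (1) for the answer $y$. Put $w_y=g_t(\mathbf x;\tau_{t-1},u_t,y)/Z_t$ and $\pi=\sum_yw_y\pi_y\in\Pi$. The log-sum inequality and property 3 give
$$\ln Z_t=\sum_{J,y}w_y\pi_y(J)\ln\frac{L^{-n}p_t(\mathbf x_J;\tau_{t-1},u_t,y)}{w_y\pi_y(J)}\le\sum_J\pi(J)\ln\frac{L^{-n}p_{t-1}(\mathbf x_J)}{\pi(J)}\le\ln g_{t-1}.$$

For the last claim, fix the input and analyst. Draw $J$ uniformly and let $\tau$ be the transcript on $\mathbf x_J$. Let $E_{ij}$ be the set of transcripts with $\Pr[J_i=j\mid\tau]>2e/L$. By Bayes' rule,
$$\Pr[E_{ij}]\le\frac{\Pr[E_{ij}\mid J_i=j]}{2e}.$$
Resampling $J_i$ changes at most one record, so privacy gives
$$\Pr[E_{ij}\mid J_i=j]\le e\Pr[E_{ij}]+\delta.$$
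Hence $\Pr[E_{ij}\mid J_i=j]\le2\delta$. The event $B$ that $\tau\in E_{i,J_i}$ for some $i$ therefore has probability at most $2n\delta$.

Let $b=\Pr[B\mid\tau]$ and suppose $b\le1/2$. Take $\pi$ to be the law of $J$ given $\tau$ and the complement of $B$. Then $\pi(J_i=j)$ is zero if $\tau\in E_{ij}$, and at most $4e/L<11/L$ otherwise. So $\pi\in\Pi$, and substituting it in (1) gives $g_T\ge(1-b)F_T$.

It follows that $F_T-g_T\le2bF_T$, an inequality that is trivial when $b>1/2$. Summing over $\tau$ gives the bound $2\Pr[B]\le4n\delta$. ∎

### 3.2 Completing a partial mechanism

The following theorem is our main tool.

**Theorem 7.** *Let $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$, and set*
$$s=\ln\frac{20T}{\beta\varepsilon},\qquad\gamma=\frac{\varepsilon}{10s},\qquad D=m|\mathcal X|+2,\qquad\alpha=\frac{\gamma^3}{216\ln D}.$$
*Let $g$ be an $\alpha$-smooth $T$-round partial mechanism on $\mathcal X^m$. There is an $\varepsilon$-DP mechanism with the same schedule and one extra answer $\bot$, whose likelihoods $P_t$ satisfy*
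$$\sum_\tau\big(g_T(\mathbf x;\tau)-P_T(\mathbf x;\tau)\big)_+\le2\beta$$
*for every input and analyst. The sum is over transcripts without $\bot$.*

Note that $s\ge3$, $\ln D\ge1$ and $\alpha\le\gamma\le\varepsilon/30$.

**Hazards.** Define the hazard and the normalized answer distribution of round $t$ by
$$h_t(\mathbf x)=\ln\frac{g_{t-1}(\mathbf x)}{Z_t(\mathbf x)}\ge0,\qquad a_t(y\mid\mathbf x)=\frac{g_t(\mathbf x;\tau_{t-1},u_t,y)}{Z_t(\mathbf x)}.$$
The hazard is $2\alpha$-Lipschitz, and it is determined before $y_t$ is drawn. For an interval $I$ of rounds write $H_I=\sum_{t\in I}h_t$, and let $H_t=H_{[1,t]}$. By definition,
$$a_t(y_t\mid\mathbf x)=e^{h_t(\mathbf x)}\,\frac{g_t(\mathbf x)}{g_{t-1}(\mathbf x)}.\tag{2}$$

**Spikes.** Given a transcript, a pair $(I,\mathbf z)$ is a *spike* if $H_I(\mathbf z)\le1$ and some neighbor $\mathbf z'\sim\mathbf z$ satisfies
$$\gamma\le H_I(\mathbf z')-H_I(\mathbf z)\le1 .$$

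**The clock.** A *route* to $\mathbf x$ is a list $(I_1,\mathbf z_1),\dots,(I_k,\mathbf z_k)$, where the intervals are disjoint and in increasing order. Its *length* is $\ell=\sum_{j=1}^kd(\mathbf z_j,\mathbf z_{j+1})$, with $\mathbf z_{k+1}=\mathbf x$. Define
$$N_t(\mathbf x)=\max\,(k-\gamma\ell),$$
where the maximum is over routes to $\mathbf x$ that consist of spikes with intervals in $[1,t]$. The empty route is allowed and has value zero.

**Lemma 8.** *The clock $N_t$ is nonnegative, nondecreasing in $t$ and $\gamma$-Lipschitz. It is determined by $\tau_{t-1}$, $u_t$ and the records available in round $t$. If $(I,\mathbf x)$ is a spike and $I\subseteq(r,t]$, then $N_t(\mathbf x)\ge N_r(\mathbf x)+1$.*

*Proof.* The first sentence follows from the definition and the triangle inequality. For the last, append $(I,\mathbf x)$ to an optimal route for $N_r(\mathbf x)$. This adds a spike without changing the length.

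All hazards up to round $t$ are determined by $\tau_{t-1}$ and $u_t$. Suppose $\mathbf x$ and $\tilde{\mathbf x}$ agree on the available records. Take a route of spikes to $\mathbf x$. In each of its inputs, and in each witnessing neighbor, overwrite the unavailable records by those of $\tilde{\mathbf x}$.

The hazards do not change. Each witness remains a neighbor, since it must have differed in an available record. We obtain a route of spikes to $\tilde{\mathbf x}$ that is no longer than before. By symmetry, $N_t(\mathbf x)=N_t(\tilde{\mathbf x})$. ∎

By Lemma 8, the following algorithm respects the schedule.

> **Algorithm 1: Completion of a partial mechanism**
>
> **Input:** records $\mathbf x$, arriving according to the schedule.
>
> Set $\eta=\beta/T$, $K_0=0$ and $S_0=1$. For $t=1,\dots,T$:
>
> 1. Receive $u_t$ and compute $K_t=H_t(\mathbf x)+N_t(\mathbf x)$.
> 2. Set $S_t=S_{t-1}+\eta\,e^{sK_t}$.
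> 3. With probability $1-(S_{t-1}/S_t)^{1/s}$, halt and answer $\bot$ in this and all later rounds.
> 4. Otherwise answer $y_t\sim a_t(\cdot\mid\mathbf x)$.

## 4 Proving Theorems 1 and 2

We first show that Algorithm 1 satisfies Theorem 7. Put
$$W_t=e^{-sK_t}S_t=\sum_{r=0}^tc_r\,e^{-s(K_t-K_r)},\qquad c_0=1,\quad c_1=\dots=c_T=\eta .$$
Since $K_t$ is nondecreasing, $\eta\le W_t\le1+\beta$. The probabilities of continuing telescope to $S_t^{-1/s}$. Together with (2), this shows that a transcript without $\bot$ has likelihood
$$P_t=S_t^{-1/s}e^{H_t}g_t=g_t\,e^{-N_t}\,W_t^{-1/s}.\tag{3}$$
The accumulated hazard, which may be far from Lipschitz, now appears only inside $W_t$.

### 4.1 Privacy

**Lemma 9.** *For every transcript and every $t$, the function $W_t$ is $0.4\varepsilon$-smooth.*

*Proof.* Fix $\mathbf x\sim\mathbf z$ and $0\le r\le t$. We claim that
$$e^{-s(K_t-K_r)(\mathbf x)}\le e^{3s\gamma}\,e^{-s(K_t-K_r)(\mathbf z)}+e^{-s}.\tag{4}$$
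This is immediate if $(K_t-K_r)(\mathbf x)\ge1$. Otherwise both $H_{(r,t]}(\mathbf x)<1$ and $N_t(\mathbf x)-N_r(\mathbf x)<1$.

Suppose that $H_{(r,t']}(\mathbf z)-H_{(r,t']}(\mathbf x)\ge\gamma$ for some $t'\le t$, and take the first such $t'$. The difference is then at most $\gamma+2\alpha\le1$, so $((r,t'],\mathbf x)$ is a spike. By Lemma 8 the clock advances by at least one, a contradiction.

Hence $H_{(r,t]}(\mathbf z)\le H_{(r,t]}(\mathbf x)+\gamma$. Since $N_t-N_r$ is $2\gamma$-Lipschitz, (4) follows.

Now sum (4) with weights $c_r$. We have $\sum_rc_r\le2$ and $2e^{-s}=0.1\varepsilon\eta\le0.1\varepsilon W_t(\mathbf z)$. Therefore
$$W_t(\mathbf x)\le(e^{0.3\varepsilon}+0.1\varepsilon)W_t(\mathbf z)\le e^{0.4\varepsilon}W_t(\mathbf z).\qquad∎$$

**Lemma 10.** *Algorithm 1 is $\varepsilon$-DP.*

*Proof.* By (3) and Lemma 9, the likelihood of a transcript without $\bot$ is smooth with parameter $\alpha+\gamma+0.4\varepsilon/s\le0.2\varepsilon$.

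A transcript that halts in round $t$ has likelihood $P_{t-1}\psi(\xi_t)$, where
$$\xi_t=\frac{\eta\,e^{s(K_t-K_{t-1})}}{W_{t-1}},\qquad\psi(\xi)=1-(1+\xi)^{-1/s}.$$
The function $\xi_t$ is smooth with parameter $s(2\alpha+2\gamma)+0.4\varepsilon\le0.8\varepsilon$. Since $\psi$ is increasing and concave with $\psi(0)=0$, we have $\psi(c\xi)\le c\,\psi(\xi)$ for $c\ge1$. So $\psi(\xi_t)$ is $0.8\varepsilon$-smooth, and the product is $\varepsilon$-smooth. ∎

### 4.2 Utility

We show that a single spike is unlikely, and then take a union bound over routes.

**Lemma 11.** *Fix an analyst, an input $\mathbf z$, an interval $I$ and the transcript before $I$. If the answers during $I$ are drawn from $a_t(\cdot\mid\mathbf z)$, then $(I,\mathbf z)$ is a spike with probability at most $2D^{1-6/\gamma}$.*

*Proof.* Fix a neighbor $\mathbf z'$, and let
$$v_t=\ln\frac{g_t(\mathbf z')}{g_t(\mathbf z)},\qquad\Delta_t=h_t(\mathbf z')-h_t(\mathbf z).$$
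Given the past, $\Delta_t$ is fixed and
$$\mathbb E[e^{v_t}\mid\tau_{t-1}]=\frac{Z_t(\mathbf z')}{Z_t(\mathbf z)}=e^{v_{t-1}-\Delta_t}.\tag{5}$$
By smoothness, both $v_t$ and $v_{t-1}-\Delta_t$ always lie in $[-\alpha,\alpha]$.

Set $\lambda=\gamma/(18\alpha)\ge1$ and $\phi(v)=1+\lambda(e^v-1)$. For $|v|\le\alpha$ we have $|e^v-1|\le2\alpha$. Thus $\phi(v)\in[8/9,10/9]$ and
$$|(\ln\phi)'(v)-\lambda|=\frac{\lambda(\lambda-1)|e^v-1|}{\phi(v)}\le3\lambda^2\alpha .$$
Because $\phi$ is affine in $e^v$, equation (5) and the mean value theorem give
$$\mathbb E[\phi(v_t)\mid\tau_{t-1}]=\phi(v_{t-1}-\Delta_t)\le\phi(v_{t-1})\exp\big(-\lambda\Delta_t+3\lambda^2\alpha|\Delta_t|\big).$$
Consequently,
$$\phi(v_t)\exp\sum_{r\in I,\ r\le t}\big(\lambda\Delta_r-3\lambda^2\alpha|\Delta_r|\big)$$
is a nonnegative supermartingale during $I$, with initial value at most $10/9$.

If $\mathbf z'$ witnesses a spike, then $\sum_{r\in I}\Delta_r\ge\gamma$ and $\sum_{r\in I}|\Delta_r|\le H_I(\mathbf z)+H_I(\mathbf z')\le3$. The final value of the supermartingale is then at least
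$$\tfrac89\exp(\lambda\gamma-9\lambda^2\alpha)=\tfrac89\exp\frac{\gamma^2}{36\alpha}=\tfrac89D^{6/\gamma}.$$
Markov's inequality and a union bound over the at most $D$ neighbors finish the proof. ∎

**Lemma 12.** *For every input $\mathbf x$ and analyst, $\sum_{\tau:\,N_T(\mathbf x)>0}g_T(\mathbf x;\tau)\le\beta$.*

*Proof.* If $N_T(\mathbf x)>0$, then some route to $\mathbf x$ consists of $k\ge1$ spikes and has length $\ell<k/\gamma$.

Fix any route with these values of $k$ and $\ell$. Put $t_0=0$, $t_j=\max I_j$ and $t_{k+1}=T$. Let $Q$ be the distribution on transcripts obtained by answering from $a_t(\cdot\mid\mathbf z_j)$ during $(t_{j-1},t_j]$, for $j=1,\dots,k+1$. Hazards are nonnegative, so (2) and smoothness give
$$Q(\tau)\ge\prod_{j=1}^{k+1}\frac{g_{t_j}(\mathbf z_j)}{g_{t_{j-1}}(\mathbf z_j)}=g_T(\mathbf x)\prod_{j=1}^k\frac{g_{t_j}(\mathbf z_j)}{g_{t_j}(\mathbf z_{j+1})}\ge e^{-\alpha\ell}g_T(\mathbf x).$$

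Whether $(I_j,\mathbf z_j)$ is a spike is determined by round $t_j$. We can therefore apply Lemma 11 under $Q$ to the intervals in turn. The transcripts on which all $k$ pairs are spikes have total $g_T(\mathbf x)$-weight at most
$$e^{\alpha\ell}\big(2D^{1-6/\gamma}\big)^k\le\big(2D^{-4/\gamma}\big)^k,$$
where we used $e^{\alpha\ell}\le D^{k/\gamma}$ and $D\le D^{1/\gamma}$.

It remains to count the routes with $k$ pairs and length below $k/\gamma$. There are at most $T^{2k}$ choices of intervals. To describe the inputs, walk from $\mathbf x$ through $\mathbf z_k,\dots,\mathbf z_1$ along shortest paths. Write a position and a new value for each step, and a marker on reaching each $\mathbf z_j$. After padding with blanks, this is a word of length $\lfloor2k/\gamma\rfloor$ over $D$ symbols. There are thus at most $T^{2k}D^{2k/\gamma}$ routes.

The total weight is at most $\sum_{k\ge1}(2T^2D^{-2/\gamma})^k$. Since $2T^2D^{-2/\gamma}\le2T^2e^{-20s}\le\beta/2$, this sum is at most $\beta$. ∎

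*Proof of Theorem 7.* Privacy is Lemma 10. When $N_T(\mathbf x)=0$, equation (3) gives $P_T\ge(1+\beta)^{-1/s}g_T\ge(1-\beta)g_T$. Since $\sum_\tau g_T\le1$, these transcripts contribute at most $\beta$. The others contribute at most $\beta$ by Lemma 12. ∎

### 4.3 Combining the steps

*Proof of Theorem 1.* We prove the bound $4n\delta+3\beta$, which suffices after rescaling $\beta$.

Before running $\mathcal M$, replace each record independently with probability $\beta/n$ by a uniform element of $\mathcal X$. This changes the transcript distribution by at most $\beta$ and preserves $(1,\delta)$-DP. It also makes the mechanism $\Lambda$-DP for $\Lambda=\ln(n|\mathcal X|/\beta)$.

Let $s=\ln(20T/\beta)$. Apply Lemma 6 to the modified mechanism with a batch size $L_0$ satisfying
$$\frac{11\Lambda}{L_0}\le\frac1{(60s)^3\ln(nL_0|\mathcal X|+2)}.$$
We can take $L_0=O(s^3\Lambda\log(nT|\mathcal X|/\beta))$. Theorem 7, with privacy parameter $1$, now gives a $1$-DP mechanism. Its total variation distance from the subsampled mechanism is
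$$\sum_\tau(F_T-P_T)_+\le\sum_\tau(F_T-g_T)+\sum_\tau(g_T-P_T)_+\le4n\delta+2\beta .$$

Finally, choose each of its $nL_0$ records uniformly from a separate group of $L_1=\lceil2/\varepsilon\rceil$ records, so that $L=L_0L_1$. The two stages together select a uniform record from each batch, and the distance bound is preserved by averaging.

For privacy, fix a transcript and the choices in all groups except the one containing the changed record. Let $p_{\min}$ be the smallest likelihood over the $L_1$ choices in that group. The changed record has likelihood at least $p_{\min}$ before the change and at most $e\,p_{\min}$ after it. The average therefore grows by a factor of at most $1+(e-1)/L_1\le e^\varepsilon$. ∎

*Proof of Theorem 2.* Let $p_t$ be the likelihoods of $\mathcal M$, and define
$$g_t(\mathbf x)=e^{-\alpha d(\mathbf x,G)}\min_{\mathbf z\in G}e^{\alpha d(\mathbf x,\mathbf z)}p_t(\mathbf z).$$
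Then $g_0=1$, each $g_t$ is $2\alpha$-smooth, and $g_t=p_t$ on $G$. A sum of minima is at most the minimum of the sums, so $Z_t\le g_{t-1}$. All inputs in $G$ have the same possible transcripts, so $Z_t>0$ whenever $g_{t-1}>0$. For small enough $c$, Theorem 7 applies with $\beta/2$ in place of $\beta$ and gives the claim. ∎

## 5 Pure vs approximate privacy

We give three uses of Theorem 1 on independent samples.

**Advanced composition.** Suppose an analyst adaptively chooses $k$ mechanisms on $\mathcal X^n$, each $\varepsilon_0$-DP with $\varepsilon_0=(8k\ln(n/\beta))^{-1/2}$. Running all of them is $(1,\beta/n)$-DP [13]. Theorem 1 produces the same transcript, up to distance $5\beta$, under pure $1$-DP with $\operatorname{polylog}(k,n,|\mathcal X|,1/\beta)$ times as many samples. Basic composition with subsampling needs a factor of about $\sqrt{k/\ln(n/\beta)}$.

**Adaptive statistical queries.** Private multiplicative weights answers $k$ adaptive queries within $\zeta$ of their population values, with probability $0.99$, from $n=\zeta^{-2}\operatorname{polylog}(k,|\mathcal X|,1/\zeta)$ samples. It can do so under $(1,n^{-2})$-DP [4, 16]. After rounding queries and answers, Theorem 1 gives pure $\varepsilon$-DP with $\varepsilon^{-1}\zeta^{-2}\operatorname{polylog}(k,|\mathcal X|,1/\zeta)$ samples. The usual pure analysis scales as $\zeta^{-3}$. The bound of [15] scales as $\zeta^{-2}$ with better logarithmic factors, but needs all queries in advance.

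**Multi-party protocols.** Suppose each party's strategy is $(1,\delta)$-DP against arbitrary behavior of the others. From one party's point of view the others form an analyst, so we may replace the parties one at a time. This gives a pure protocol with the same pattern of communication, and the simulation errors add.

## 6 Lower bounds

### 6.1 The size of the batches

*Proof of Theorem 3.* By the Gilbert–Varshamov bound, there is a code in $\mathcal X^n$ with at least $|\mathcal X|^{n/6}$ words and pairwise distances above $n/4$. Let $r(\mathbf x)$ be the distance from $\mathbf x$ to the code. The mechanism outputs the nearest codeword if $r(\mathbf x)<n/8$ and $r(\mathbf x)+\mathsf{Lap}(1)\le n/16$. Otherwise it reports failure.

If two neighbors both have $r<n/8$, they have the same nearest codeword, and privacy follows from the Laplace mechanism. Otherwise both have $r\ge n/8-1$, and each fails except with probability at most $e^{1-n/16}$. This proves the stated privacy.

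On a codeword $\mathbf c$, the mechanism outputs $\mathbf c$ with probability at least $3/4$. So the simulation outputs $\mathbf c$ with probability at least $1/2$ when batch $i$ consists of $L$ copies of $c_i$. By group privacy, on any fixed input it outputs each codeword with probability at least $e^{-\varepsilon nL}/2$. Summing over codewords gives
$$\varepsilon nL\ge\frac n6\ln|\mathcal X|-\ln2\ge\frac n{12}\ln|\mathcal X|.\qquad∎$$

### 6.2 Counting on random inputs

We use the following case of [17, Theorem 1]. Suppose $\varepsilon\le1$, $\delta\le\min\{\varepsilon,1/4\}$ and $m\varepsilon$ exceeds an absolute constant. Then every $(\varepsilon,\delta)$-DP mechanism for the prefix sums of $m$ bits, even an offline one, has on some input an expected maximum error of
$$\Omega\Big(\varepsilon^{-1}\ln^{3/2}(m\varepsilon)\sqrt{1+\min\{\ln(m\varepsilon),\ln(\varepsilon/\delta)\}}\Big).\tag{6}$$

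*Proof of Theorem 4.* Let $B=\lceil C\varepsilon^{-2}\ln T\rceil$ and $m=\lfloor T/B\rfloor$. On the integers with $|w-B/2|\le\varepsilon B/8$, consecutive probabilities of $\mathrm{Bin}(B,1/2)$ are within a factor $(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$.

Extend these probabilities to $\mathbb Z$ by letting them decay by $e^{-\varepsilon}$ per step, and normalize to obtain a distribution $\nu$. All consecutive probabilities of $\nu$ are within a factor $e^\varepsilon$. For large $C$, Hoeffding's inequality shows that $\nu$ is within total variation distance $T^{-3}$ of the binomial.

Let $\mathcal M$ be the given mechanism. On input $\mathbf v\in\{0,1\}^m$, proceed as follows.

1. Draw $\mathbf w\sim\nu^m$.
2. Form a string of length $T$ whose $i$th block of $B$ bits is uniform subject to having $w_i$ ones, with this number clipped to $[0,B]$. Fill any remaining positions uniformly.
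3. Run $\mathcal M$ on the string, and let $Y_i$ be its estimate at the end of block $i$.
4. Output $Y_i+\sum_{j\le i}(v_j-w_j)$, clipped to $[0,m]$, for each $i$.

The output is a function of $(\mathbf v-\mathbf w,\mathbf Y)$. If $v_i$ changes by one, shift $w_i$ by the same amount. This preserves $\mathbf v-\mathbf w$ and changes the probability of $\mathbf w$ by a factor of at most $e^\varepsilon$. The two strings can be coupled to differ in at most one bit. The new mechanism is therefore $(2\varepsilon,\delta)$-DP.

Except with probability $mT^{-3}$, we can couple $\mathbf w$ and the string to a uniform string and its block sums. The errors before clipping are then errors of $\mathcal M$ on that string. So for every $\mathbf v$, the expected maximum error is at most that of $\mathcal M$ on a uniform input, plus $m^2T^{-3}\le1/T$. Since $\ln(m\varepsilon)=\Theta(\log T)$, the theorem follows from (6). ∎

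## 7 Discussion

Theorems 1 and 3 leave a gap between $\log|\mathcal X|$ and $\log^2|\mathcal X|$. One factor comes from making the partial mechanism smooth, and the other from counting routes. We do not know whether interaction makes the second factor necessary.

Our mechanisms are not computationally efficient. Both the capped likelihoods and the clock optimize over exponentially large sets. An efficient version for structured mechanisms, such as noisy gradient descent, would be useful.

Finally, Theorem 1 runs $\mathcal M$ on a subsample. It preserves guarantees about the population, but not accuracy below the sampling error for statistics of the realized stream. We leave open whether a general online conversion can avoid subsampling when the input distribution is known.
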